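# A Short Proof of the Achievable-Rate Bounds for the Split-Step Fourier Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of three lower bounds, due to Keykhosravi, Agrell, and Durisi, on the capacity of the lossless split-step Fourier channel with positive nonlinear coefficient and noise power. The proof rests on one identity: given the input, the mean intensities of the samples spread like the distribution of a random walk, up to an error that is bounded independently of the input. The bounds are recovered for every power, block length, and number of segments $K$. Their constants are the original ones, except that one needs an absolute value when the dispersion parameter is negative. The identity also determines the level at which the tightest of the three bounds saturates at high power. For fixed fiber parameters, nonzero dispersion, and a fixed block length of at least two, this level is $c+\frac12\log K+O(1/K)$ with an explicit constant $c$.

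## I. Introduction

The capacity of an optical fiber in which nonlinearity, dispersion, and amplifier noise act together is not known. Much of the rigorous work concerns the split-step Fourier (SSF) channel, which applies these three effects in turn in each of $K$ fiber segments. Its capacity is at most $\log(1+\mathrm{SNR})$, where SNR is the signal-to-noise ratio [1].

In the other direction, Keykhosravi, Agrell, and Durisi [2] established a chain of three lower bounds. The first is evaluated by simulation, and the other two are in closed form. Together they show that a rate of $\frac12\log K$ plus a constant is achievable at high power. The proofs occupy five appendices.

Later work treats a modified model, in which the noise enters during the nonlinear step. Yousefi [3] related that model at high power to a fading channel with independent uniform phases. Sefidgaran and Yousefi [4] obtained pre-log factors when $K$ grows with the power, including $1/2$ for $K\ge\mathrm{SNR}^{2/3}$. These results are asymptotic and do not give the finite-power inequalities of [2].

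*Contributions:* We prove all three theorems of [2] by a short, self-contained argument. We keep two ingredients of that paper: the Gaussian input, and the observation that one addition of noise makes the mean output of the next nonlinear step bounded. The rest is simplified as follows.

- In [2], the power that a sample receives from the other samples is discarded. This leaves a one-sided inequality, which is then truncated, squared, and integrated. Retaining that power gives a linear recursion with a stochastic matrix. The rate depends on the solution only through a standard deviation, which the triangle inequality estimates from both sides.
- The mean output of the nonlinear step is found by completing one square. We do not split it into terms, invoke the noncentral chi-squared distribution, or separate real and imaginary parts.
- Data processing replaces the entropy estimates in polar coordinates.
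- Parseval's identity and $|e^{j\phi}-1|\le|\phi|$ replace the trigonometric estimates, and the restriction on $K$ in the third theorem disappears.

Because the estimate is two-sided, it also gives the exact saturation level of the first bound. This explains the gap of about half a bit between analysis and simulation reported in [2].

The random-walk picture is what the random-phase model of [3] suggests, and diffusion caused by dephasing is familiar in physics (see, for example, [5]). Exact moments of a noisy field under the Kerr effect go back to Mecozzi [6]; see also [7]. No result from these works is needed below.

Section II specifies the channel. Section III contains the bounds, and Section IV compares them with the simulations of [2]. The appendices prove the two lemmas and a corollary.

*Notation:* Vectors are bold and matrices are sans-serif. Their indices run from $0$ to $L-1$ and are read modulo $L$. The vector $|\mathbf x|^2$ has entries $|x_r|^2$, which we call intensities. The all-ones vector is $\mathbf 1$, and $\|\mathbf x\|_\infty=\max_r|x_r|$. We write $\mathcal{CN}$ for the circularly symmetric complex Gaussian distribution, set $(t)_+=\max\{t,0\}$ and $0^0=1$, and take logarithms to base two.

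## II. Channel Model

### A. Continuous-Time Model

With ideal distributed amplification, the field $a(z,t)$ in a fiber of length $Z$ obeys

$$
\frac{\partial a}{\partial z}+j\frac{\beta_2}{2}\frac{\partial^2a}{\partial t^2}-j\gamma|a|^2a=n .
$$

Here $\beta_2\in\mathbb R$ is the dispersion parameter, $\gamma>0$ is the nonlinear coefficient, and $n$ is Gaussian noise. This equation serves only as motivation. All our results concern the following discretization, which is the one used in [2].

### B. Discrete-Time Model

A block of duration $T$ is represented by $L\ge1$ samples, and the fiber is divided into $K\ge1$ segments. Let $P_n>0$ be the total noise power per sample, and put

$$
\theta=\frac{\gamma Z}{K},\qquad \sigma^2=\frac{P_n}{K},\qquad f(l)=\frac{\beta_2}{2}\Big(\frac{2\pi}{T}\Big)^2\min\{l,L-l\}^2,\qquad \phi_l=\frac{Zf(l)}{K}.
$$

Each segment performs three operations.

1. *Nonlinear step:* The map $\Phi(y)=ye^{j\theta|y|^2}$ is applied to every sample.
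2. *Linear step:* The vector is multiplied by $\mathsf U=\mathsf F^\dagger\operatorname{diag}(e^{j\phi_l})\mathsf F$, where $\mathsf F$ is the unitary discrete Fourier transform. Thus $\mathsf U$ is unitary and circulant, with
$$
\mathsf U_{r,m}=\alpha_{m-r},\qquad \alpha_m=\frac1L\sum_l e^{j\phi_l}e^{-j2\pi lm/L}.\tag{1}
$$
3. *Noise addition:* A vector $\mathbf n_k\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathsf I)$ is added. The noise vectors are independent of each other and of the input.

The input $\mathbf a_0\in\mathbb C^L$ is therefore mapped to the output $\mathbf a_K$ by

$$
\mathbf x_k=\mathsf U\,\Phi(\mathbf a_{k-1}),\qquad \mathbf a_k=\mathbf x_k+\mathbf n_k,\qquad 1\le k\le K.\tag{2}
$$

Note that $\mathbf x_1$ is a function of $\mathbf a_0$. The capacity at power $P>0$ is $\mathcal C_K=\frac1L\sup I(\mathbf a_0;\mathbf a_K)$, where the supremum is over all inputs with $\sum_r\mathrm E|a_{0,r}|^2\le LP$. We abbreviate $Q=P+P_n$.

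## III. Lower Bounds on the Capacity of the SSF Channel

Theorems 1–3 below contain the theorems with the same numbers in [2]. They follow from two lemmas. The first is also used in [2], and we include its proof for completeness.

**Lemma 1.** If $\mathbf a_0\sim\mathcal{CN}(\mathbf 0,P\mathsf I)$, then $\mathbf x_1\sim\mathcal{CN}(\mathbf 0,P\mathsf I)$ and $\mathbf a_K\sim\mathcal{CN}(\mathbf 0,Q\mathsf I)$.

*Proof:* See Appendix A. ∎

For the second lemma, let $\mathsf B_{r,m}=|\mathsf U_{r,m}|^2$. Since $\mathsf U$ is unitary, the rows of $\mathsf B$ sum to one, so $\mathsf B$ is the transition matrix of a random walk on the sample indices. Define

$$
\alpha=\sum_{m\ne m'}|\alpha_m||\alpha_{m'}|=\Big(\sum_m|\alpha_m|\Big)^2-1,\qquad \delta=(K-1)\,\alpha\,\frac{K^3}{2e\gamma^2P_nZ^2}.\tag{3}
$$

**Lemma 2.** For every input vector $\mathbf a_0$,

$$
\mathrm E\big[\,|\mathbf a_K|^2\,\big|\,\mathbf a_0\big]=\mathsf B^{K-1}|\mathbf x_1|^2+P_n\mathbf 1+\boldsymbol\epsilon(\mathbf a_0),\qquad \|\boldsymbol\epsilon(\mathbf a_0)\|_\infty\le\delta.\tag{4}
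$$

*Proof:* See Appendix B. ∎

From now on, $\mathbf a_0\sim\mathcal{CN}(\mathbf 0,P\mathsf I)$ and $\mathbf p=|\mathbf a_K|^2$. Let $s$ be the standard deviation of $\mathrm E[p_r\mid\mathbf a_0]$. It does not depend on $r$, because the input distribution and the channel are invariant under cyclic shifts. The quantity simulated in [2] is

$$
\mathcal E=\frac1L\sum_r\mathrm E\Big[\mathrm E[p_r\mid\mathbf a_0]^2\Big]=Q^2+s^2 .
$$

**Theorem 1.** The capacity satisfies

$$
\mathcal C_K\ge L_K^{(1)}=\frac12\log\Big(\frac{e}{2\pi}\cdot\frac{Q^2}{2Q^2-\mathcal E}\Big)=\frac12\log\Big(\frac{e}{2\pi}\cdot\frac{Q^2}{Q^2-s^2}\Big).\tag{5}
$$

*Proof:* By Lemma 1, the $p_r$ are independent exponential variables with mean $Q$, variance $Q^2$, and differential entropy $\log(eQ)$. The residual $p_r-\mathrm E[p_r\mid\mathbf a_0]$ has variance $Q^2-s^2$. Data processing, subadditivity of entropy, and the Gaussian maximum-entropy bound [8, Ch. 8] give

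$$
\begin{aligned}
L\,\mathcal C_K\ge I(\mathbf a_0;\mathbf p)&\ge h(\mathbf p)-\sum_r h\big(p_r-\mathrm E[p_r\mid\mathbf a_0]\big)\\
&\ge L\log(eQ)-\frac L2\log\big(2\pi e(Q^2-s^2)\big).
\end{aligned}
$$

This is (5). ∎

The next theorem is the main step. It includes an intermediate bound $L_K^{*}$, which the proof produces on the way.

**Theorem 2.** Let $\tau=|\alpha_0|^{2(K-1)}$ and

$$
D=\alpha K\Big(\frac{K^3}{2e\gamma^2P_nZ^2}+\frac{K}{eZ\gamma}+\frac{P_n}{2eK}\Big),\qquad \zeta=\tau^2\exp\Big(-\frac{D}{P\tau}\Big),
$$

with $\zeta=0$ if $\tau=0$. Then $L_K^{(1)}\ge L_K^{*}\ge L_K^{(2)}$, where

$$
L_K^{*}=\frac12\log\Big(\frac{e}{2\pi}\cdot\frac{Q^2}{Q^2-(P\tau-\delta)_+^2}\Big),\qquad L_K^{(2)}=\frac12\log\Big(\frac{e}{4\pi}\cdot\frac{Q^2}{Q^2-\zeta P^2}\Big).\tag{6}
$$

*Proof:* Let $\lambda$ be the Euclidean norm of row $0$ of $\mathsf B^{K-1}$. By Lemma 1, the entries of $|\mathbf x_1|^2$ are independent with variance $P^2$. In coordinate $0$, the three terms on the right of (4) therefore have standard deviations $P\lambda$, zero, and at most $\delta$. The triangle inequality for standard deviations gives

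$$
|s-P\lambda|\le\delta.\tag{7}
$$

Since $\mathsf B$ has nonnegative entries, $\lambda\ge(\mathsf B^{K-1})_{0,0}\ge(\mathsf B_{0,0})^{K-1}=\tau$. Hence $s\ge(P\tau-\delta)_+$, which proves $L_K^{(1)}\ge L_K^{*}$.

The inequality $L_K^{*}\ge L_K^{(2)}$ is equivalent to $2\zeta P^2\le Q^2+(P\tau-\delta)_+^2$, which is trivial if $\tau=0$. Otherwise, put $u=\min\{1,\delta/(P\tau)\}$. Using in turn $\delta\le D$, $e^{-u}\le1-u+u^2/2$, and $P\tau\le Q$, we get

$$
2\zeta P^2\le2(P\tau)^2e^{-u}\le(P\tau)^2\big(1+(1-u)^2\big)\le Q^2+(P\tau-\delta)_+^2 .
$$

This completes the proof. ∎

The third bound makes the dependence on $K$ explicit.

**Theorem 3.** Let

$$
C_1=\frac{Z^2}{L}\sum_lf(l)^2,\qquad C_2=\sqrt6\,Z\sum_l|f(l)|,
$$

$$
G=C_2\Big(\frac{C_2}{4K}+1\Big)\Big(\frac{K^3}{2e\gamma^2P_nZ^2}+\frac{K}{eZ\gamma}+\frac{P_n}{2eK}\Big).
$$

Then, for every $K\ge1$,

$$
L_K^{(2)}\ge L_K^{(3)}=\frac12\log\Big(\frac{e}{4\pi}\cdot\frac{Q^2}{2C_1P^2/K+2PP_n+PG+P_n^2}\Big).\tag{8}
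$$

*Proof:* We must show that $1-\zeta\le2C_1/K+G/P$. For $m\ne0$, the coefficient $\alpha_m$ in (1) is unchanged when $e^{j\phi_l}$ is replaced by $e^{j\phi_l}-1$, whose modulus is at most $|\phi_l|$. Parseval's identity and the triangle inequality then give, respectively,

$$
1-|\alpha_0|^2=\sum_{m\ne0}|\alpha_m|^2\le\frac1L\sum_l\phi_l^2=\frac{C_1}{K^2},\qquad \sum_{m\ne0}|\alpha_m|\le\sum_l|\phi_l|\le\frac{C_2}{2K}.\tag{9}
$$

By the first estimate and Bernoulli's inequality, $\tau^2\ge1-2(K-1)(1-|\alpha_0|^2)\ge1-2C_1/K$. By the second estimate and (3), $\alpha\le(1+C_2/(2K))^2-1$, which says that $D\le G$. Since $e^{-u}\ge1-u$ and $\tau\le1$, we conclude that $\zeta\ge\tau^2-D/P\ge1-2C_1/K-G/P$. ∎

In [2], $C_2$ is written without absolute values, and the proof treats $f(l)$ as nonnegative. The two definitions agree when $\beta_2\ge0$. When $\beta_2<0$ and $L\ge2$, the absolute values are necessary: without them, $G$ is negative for large $K$, and (8) fails at small $P$.

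This completes the proof of the chain $\mathcal C_K\ge L_K^{(1)}\ge L_K^{(2)}\ge L_K^{(3)}$. As observed in [2], if $C_1>0$, then

$$
\lim_{P\to\infty}L_K^{(3)}=\frac12\log\frac{eK}{8\pi C_1}.
$$

Moreover, $G=O(K^3)$ when the other parameters are fixed. Hence $\mathcal C_K\to\infty$ if $K\to\infty$ and $P/K^3\to\infty$.

So far we have used only the lower bound on $s$ in (7). Using both sides identifies the saturation level of $L_K^{(1)}$ itself.

**Corollary 1.** Let $\lambda$ be the Euclidean norm of a row of $\mathsf B^{K-1}$. Then

$$
\lim_{P\to\infty}L_K^{(1)}=\frac12\log\frac{e}{2\pi(1-\lambda^2)},\tag{10}
$$

where the right side is $+\infty$ if $\lambda=1$. Suppose further that $L\ge2$ and $\beta_2\ne0$, and let $V>0$ be the variance of $Zf(l)$ for $l$ uniform on $\{0,\dots,L-1\}$. As $K\to\infty$ with the other parameters fixed, the limit (10) equals

$$
\frac12\log\frac{eK}{4\pi V}+O(1/K).\tag{11}
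$$

*Proof:* See Appendix C. ∎

## IV. Numerical Example

The link simulated in [2] has $Z=850$ km, $\beta_2=-21.7$ ps²/km, $L=2000$, and a sampling interval of 100 ps. The simulated asymptotes of $L_K^{(1)}$ were found there to exceed those of $L_K^{(2)}$ by about half a bit.

By (6), when $\tau<1$, the high-power limit of $L_K^{*}$ exceeds that of $L_K^{(2)}$ by exactly half a bit. Table I shows that this accounts for nearly all of the reported gap. Its first and last rows are quoted from [2, Sec. IV], and its middle row is the first row plus $0.5$.

**Table I.** High-power limits in bits per sample.

| $K$ | 64 | 128 | 256 | 512 |
|---|---|---|---|---|
| $L_K^{(2)}$ | 0.05 | 0.5 | 0.98 | 1.47 |
| $L_K^{*}$ | 0.55 | 1 | 1.48 | 1.97 |
| $L_K^{(1)}$, simulated | 0.58 | 1 | 1.49 | 1.98 |

## V. Conclusion

The lower bounds of [2] follow from the fact that the conditional mean intensities evolve by a random walk, up to a bounded error. The walk leaves its position with probability at most $C_1/K^2$ per segment, and so with probability at most $C_1/K$ over the whole fiber. At high power, only a fraction $O(1/K)$ of the variance of an output intensity is therefore unpredictable from the input, which yields the rate $\frac12\log K$ plus a constant. These conclusions concern the discrete SSF channel, and we make no claim about the capacity of the continuous-time model.

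## Appendix A: Proof of Lemma 1

The phase of a circularly symmetric Gaussian variable is uniform and independent of its modulus. The map $\Phi$ rotates the variable by an angle that depends only on the modulus, so it preserves the distribution. Thus the nonlinear step preserves $\mathcal{CN}(\mathbf 0,S\mathsf I)$ for every $S>0$, and so does the unitary matrix $\mathsf U$. Each of the $K$ noise additions increases $S$ by $\sigma^2=P_n/K$. ∎

## Appendix B: Proof of Lemma 2

Let $y\sim\mathcal{CN}(x,\sigma^2)$ and $\mu(x)=\mathrm E\,\Phi(y)$. For real $t\ge0$ and $w=1+t\sigma^2$, completing the square gives

$$
t|y|^2+\frac{|y-x|^2}{\sigma^2}=\frac{w}{\sigma^2}\Big|y-\frac xw\Big|^2+\frac{t|x|^2}{w},\qquad\text{so}\qquad \mathrm E\big[ye^{-t|y|^2}\big]=\frac{x}{w^2}\,e^{-t|x|^2/w}.
$$

Both sides of the last identity are holomorphic for $\operatorname{Re}t>-1/\sigma^2$, so it also holds at $t=-j\theta$. There $|w|\ge1$ and $\operatorname{Re}(t/w)=\theta^2\sigma^2/|w|^2$. With $v=2\theta^2\sigma^2|x|^2/|w|^2$, we obtain

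$$
|\mu(x)|^2=\frac{ve^{-v}}{2\theta^2\sigma^2|w|^2}\le b,\qquad\text{where}\quad b=\frac1{2e\theta^2\sigma^2}=\frac{K^3}{2e\gamma^2P_nZ^2}.\tag{12}
$$

Now let $1\le k<K$. By (2), $\mathbf x_{k+1}=\mathsf U\Phi(\mathbf x_k+\mathbf n_k)$. Given $\mathbf a_0$ and $\mathbf x_k$, the entries of $\Phi(\mathbf x_k+\mathbf n_k)$ are independent, with means $\mu(x_{k,m})$ and mean intensities $|x_{k,m}|^2+\sigma^2$. Therefore

$$
\mathrm E\big[|x_{k+1,r}|^2\,\big|\,\mathbf a_0,\mathbf x_k\big]=\big(\mathsf B|\mathbf x_k|^2\big)_r+\sigma^2+\sum_{m\ne m'}\mathsf U_{r,m}\mathsf U_{r,m'}^*\,\mu(x_{k,m})\,\mu(x_{k,m'})^* .
$$

By (3) and (12), the last sum has modulus at most $\alpha b$. The vectors $\mathbf q_k=\mathrm E\big[|\mathbf x_k|^2\,\big|\,\mathbf a_0\big]$ thus satisfy

$$
\mathbf q_1=|\mathbf x_1|^2,\qquad \mathbf q_{k+1}=\mathsf B\mathbf q_k+\sigma^2\mathbf 1+\boldsymbol\epsilon_k,\qquad\|\boldsymbol\epsilon_k\|_\infty\le\alpha b .
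$$

The stochastic matrix $\mathsf B$ fixes $\mathbf 1$ and does not increase $\|\cdot\|_\infty$. Hence $\mathbf q_K$ differs from $\mathsf B^{K-1}|\mathbf x_1|^2+(K-1)\sigma^2\mathbf 1$ by at most $(K-1)\alpha b=\delta$ in each entry. The final noise addition contributes another $\sigma^2\mathbf 1$, which gives (4). ∎

## Appendix C: Proof of Corollary 1

Since $\delta$ does not depend on $P$, (7) shows that $s/Q\to\lambda$ as $P\to\infty$. Substituting this in (5) gives (10).

Next, let $\eta=1-|\alpha_0|^2$. This is the variance of $e^{j\phi_l}=1+jZf(l)/K+O(K^{-2})$ for uniform $l$, so $\eta=V/K^2+O(K^{-3})$. The absolute row sums of $\mathsf B-\mathsf I$ equal $2\eta$, and the binomial expansion yields

$$
\mathsf B^{K-1}=\mathsf I+(K-1)(\mathsf B-\mathsf I)+O(K^{-2}).
$$

The diagonal entries of $\mathsf B^{K-1}$ are therefore $1-V/K+O(K^{-2})$, and the other entries are $O(1/K)$. It follows that $1-\lambda^2=2V/K+O(K^{-2})$, which proves (11). ∎
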